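# Active Learning of Linear Separators at Channel Capacity With Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the labels of a linear separator with $d$ degrees of freedom pass through a known channel of capacity $C$, active learning resembles communication with feedback. The natural benchmark for the log-loss regret after $N$ queries is then $e^{-NC/d}$. In this work it is shown that this benchmark survives when nothing is assumed about the labels. For every zero-mean log-concave test distribution, the minimax expected regret to the best noisy separator decays exponentially in $N$, and the exponent is $(1-o(1))C/d$ as $d$ grows. No learner has an exponent above $C/d$, even when the model is correct. The proposed learner combines posterior matching with a deliberate search for labels that could have misled it. It uses those labels to outperform every hypothesis in the class, and this gain pays for the runs in which it is misled. Such compensation is shown to be necessary: the positive part of the regret cannot decay faster than $e^{-O(\sqrt N)}$ in the worst case.**

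***Index Terms*—Minimax learning, active learning, misspecification, posterior matching, channel capacity.**

## I. Introduction

An active learner chooses which examples are labeled, and can sometimes reduce its error exponentially in the number of labels. It does so by trusting a model. Earlier answers tell it where the decision boundary must lie, and it stops looking elsewhere. A basic question is how much of this speed remains when the model is wrong.

Shayovitz and Feder [1] formulated active learning as a minimax log-loss regret problem with a known test distribution. Their main example is a homogeneous linear separator followed by a binary asymmetric channel. Building on feedback communication [2]–[4], they proposed a posterior matching policy and derived the decay rate $e^{-NC/d}$ for their criterion. The labels in [1] are generated by a member of the class, and removing this assumption is the question left in its conclusion.

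Most other results on fast learning of separators also restrict the labels, to be noiseless [5] or to have bounded noise [6], [7]. Capacity governs the query complexity in [8], again under a known noise model. With arbitrary labels, localization quickly reaches a constant multiple of the best classification error [9], but the excess error cannot in general decay faster than $N^{-1/2}$ [10]. Log-loss regret under misspecification was studied, without queries, in [11] and [12].

The closest earlier result is due to Puchkin and Zhivotovskiy [13]. They showed that a classifier which may abstain reaches excess risk $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ labels, with no noise assumption, for classes of finite star number. Their idea that a hedged prediction can profit from misspecification is used here too. Their guarantee holds with high probability, and Theorem 2 below shows that guarantees of this kind cannot give a positive exponent in the present problem.

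In this contribution the expected regret is shown to decay exponentially for arbitrary labels, with the capacity exponent to first order in the dimension. The difficulty is that an exponential rate allows only a bounded number of queries per scale. With a probability that does not vanish with $N$, the learner therefore takes a wrong turn and enters a small region where the labels imitate a false separator. The proposed remedy is to take wrong turns deliberately, more often than they occur by accident, and to profit from the regions found in this way.

Several tools are borrowed: backtracking and noisy tournaments [14], removal of heavy candidates into a list [15], slowly decreasing elimination thresholds [16], and a quadratic offset in the regret as in aggregation theory [17].

Section II states the problem and the results. Section III describes the search, and Section IV converts a failure of the model into a gain. The proofs are in the appendices.

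## II. Minimax Active Learning With Arbitrary Labels

Features lie in $\mathbb R^{d+1}$, with $d\ge1$, and labels lie in $\{0,1\}$. The test distribution $\mu$ is known. Fix $0<p_-<p_+<1$. A unit vector $w$ defines the hypothesis that the label of $x$ equals $1$ with probability

$$p_w(x)=\begin{cases}p_+ & w^Tx>0\\ p_- & \text{otherwise.}\end{cases}$$

Let $C$ be the capacity, in nats, of the binary channel with transition probabilities $p_+$ and $p_-$.

The oracle is an arbitrary measurable function $\eta:\mathbb R^{d+1}\to[0,1]$. A query $x$ returns an independent Bernoulli$(\eta(x))$ label. After $N$ adaptive and possibly randomized queries, the learner outputs a predictor $q:\mathbb R^{d+1}\to[0,1]$. Its loss and regret are

$$\ell(q)=-\int\big[\eta\log q+(1-\eta)\log(1-q)\big]d\mu,\qquad \mathrm{Reg}(q)=\ell(q)-\min_w\ell(p_w).$$

The minimax regret is

$$R_N=\inf_{\text{learners}}\ \sup_{\eta}\ \mathbf E\,\mathrm{Reg}(q).\tag{1}$$

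Restricting $\eta$ to the class $\{p_w\}$ gives the regret of [1]. In (1), $\eta$ may even be an arbitrary deterministic labeling.

*Definition 1:* Let $\alpha\ge2$. The distribution $\mu$ is *$\alpha$-regular* if the following hold.

1. Its projection on every two-dimensional subspace has a density $f$ with $f(z)\le\alpha e^{-|z|/\alpha}$ for all $z$, and $f(z)\ge1/\alpha$ for $|z|\le1/\alpha$.
2. For every Borel set $A$ and $0<t\le1$, the open $t$-neighborhood $A^t$ satisfies $\mu(A^t\setminus A)\ge(t/\alpha)\min\{\mu(A),1-\mu(A)\}$.

**Theorem 1 (Capacity With Arbitrary Labels):** For every $\kappa\in(0,1)$ there is $c=c(\kappa,p_-,p_+)$ such that, for every $d$ and every $\alpha$-regular $\mu$,

$$\frac{(1-\kappa)C}{d+\alpha^{c}}\ \le\ \liminf_{N\to\infty}\frac{-\log R_N}{N}\ \le\ \limsup_{N\to\infty}\frac{-\log R_N}{N}\ \le\ \frac Cd.\tag{2}$$

The last inequality holds even if $\eta$ is known to belong to the class.

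The proof is given in Appendix D.

Isotropic log-concave distributions satisfy condition 1 with an absolute constant [18], [19]. They satisfy condition 2 with $\alpha=O(\sqrt{\log(d+1)})$, by Klartag's bound on the isoperimetric constant [20]. Since (1) is invariant under invertible linear maps of the features, the following is immediate.

**Corollary 1:** For every zero-mean log-concave test density, $R_N$ decays exponentially in $N$. Both limits in (2) equal $(1-o(1))C/d$ as $d\to\infty$, uniformly over these densities.

*Remark 1:* Every query of the learner is a draw from $\mu$ conditioned on a set. It can therefore be obtained by filtering unlabeled data, and no point is labeled twice.

*Remark 2:* An upper bound on the density, as assumed in [1], is no longer enough. Following a construction in [21], let $\mu$ be uniform on a cap of angular radius $\pi/4$ of the sphere in $\mathbb R^3$. Separators cut $4N$ disjoint pieces of mass $\Omega(N^{-3})$ from its rim. When $\eta\equiv p_-$, some piece is left unqueried with probability at least $3/4$. Changing $\eta$ to $p_+$ on that piece shows that $R_N=\Omega(N^{-3})$.

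### A. The Role of Negative Regret

A predictor outside the class can have negative regret. The next theorem shows that every exponentially fast learner must rely on this.

**Theorem 2 (Compensation Is Necessary):** For $\alpha$-regular $\mu$ there is $c=c(\alpha,p_-,p_+)$ such that every learner with $N\ge1$ queries satisfies

$$\sup_\eta\ \mathbf E\max\{\mathrm{Reg}(q),0\}\ \ge\ e^{-c\sqrt N}.$$

The proof is given in Appendix E. A gap between expectation and deviation bounds is also known in passive aggregation [17].

### B. Conventions

Assume $\kappa\le1/4$. A *constant* is a number between $\alpha^{-c}$ and $\alpha^c$, where $c$ depends only on $\kappa,p_-,p_+$. Constants do not depend on $d$, $N$ or $\eta$. The learner has an integer parameter $T$. The threshold implied by "$T$ large" may depend on $d$, but not on $\eta$.

Put $\Delta=p_+-p_-$ and $b=\min\{p_-,1-p_+\}$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are those of $L_2(\mu)$ and $L_1(\mu)$. Fix $\eta$, let $w^*$ minimize $\ell(p_w)$, and write $p^*=p_{w^*}$.

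For unit vectors $u,u'$ at angle $\phi$, let $D(u,u')=\{p_u\ne p_{u'}\}$ and $B(u,t)=\{x:|u^Tx|\le t\}$. There is a constant $a\ge\alpha$ such that every homogeneous half-space has mass at least $1/a$, and

$$\phi/a\le\mu(D(u,u'))\le a\phi,\qquad \mu(B(u,t))\le at,\tag{3}$$

$$\mu(B(u,t)\cap B(u',t))\le at^2/\phi\quad\text{if }0<\phi\le\pi/2,\tag{4}$$

$$\mu(D(u,u')\cap B(u,t))\ge t/a\quad\text{if }t\le\min\{\phi,1\},\tag{5}$$

$$\mu\big((D(u,u')\cup B(u',r))\setminus B(u,Kr)\big)\le ae^{-K/a}r\quad\text{if }\phi\le r,\ K\ge1.\tag{6}$$

These follow by integrating the density bounds in a plane containing $u$ and $u'$, where $D$ is a double wedge and $B$ is a strip. The set in (4) has area $4t^2/\sin\phi$. The set in (5) contains a sector of angle $t$ and radius $1/\alpha$. The set in (6) lies in $\{|z|>K-1\}$.

## III. Searching for the Separator

### A. Posterior Matching at One Scale

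The search uses constants $r_0,L,K,\zeta$. A *node* $v=(w,k)$ has center $w$, level $k$, radius $r_v=r_0L^{-k}$ and band $B_v=B(w,Kr_v)$. Its children are the nodes $(u,k+1)$, where $u$ ranges over a finite set $\mathcal N_v$ of unit vectors within angle $r_v$ of $w$. It also has a partition $\mathcal P_v$ of $B_v$. The number of cells may depend on $d$, but is bounded uniformly over nodes.

The node is *near* if $\angle(w,w^*)\le r_v$, and *far* otherwise. It is *clean* if

$$\sum_{A\in\mathcal P_v}\Big|\int_A(\eta-p^*)\,d\mu\Big|\le\zeta r_v,\tag{7}$$

and *dirty* otherwise. These properties are used only in the analysis.

**Lemma 1:** One can choose constants $r_0\le1/2$, $L\ge2^{1/\kappa}$, $K$ and $c_0$, and the sets $\mathcal N_v$ and $\mathcal P_v$, so that the following holds for every sufficiently small constant $\zeta$. Put $\delta=L^{-1/\kappa}/16$. There is a procedure Step$(v)$ that makes at most $(1+4\kappa)d\log L/C+c_0$ queries, proposes a child of $v$, and then accepts or rejects it. If $v$ is clean, then:

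- **(S1)** if $v$ is near, the proposal is near and accepted with probability at least $1-\delta$;
- **(S2)** given any far proposal, it is accepted with probability at most $\delta$.

The proof is given in Appendix A.

### B. Backtracking and Exploration

Let $\mathcal N_o$ be a finite $r_0/(4a^2)$-net of the unit sphere. Add a special node $o$ with $r_o=1$ and $B_o=\mathbb R^{d+1}$. Its partition is generated by the half-spaces of $\mathcal N_o$, and it is clean or dirty according to (7).

A *free run* from a node applies Step repeatedly, and moves to each proposal whether or not it was accepted.

**Algorithm 1** Search With Exploration

1. Label a constant multiple of $T$ draws from $\mu$. Let $w_0$ minimize the empirical mean of $(y-p_u(x))^2$ over $u\in\mathcal N_o$. Start a stack with the root $(w_0,0)$. Every node enters the stack with credit $1$.
2. Repeat $T$ times: run Step$(v)$ at the top node $v$.
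   - On acceptance, add $1$ to the credit of $v$ and push the proposal.
   - On rejection, subtract $1$. If the credit reaches $0$, pop $v$, unless it is the root.
3. Let $\hat w$ be the center of the final top node.
4. Draw $h\ge1$ with probability $2^{-h}$, and put $m=\lceil1/\kappa\rceil$. If $h\le\kappa T$, draw a uniform residue modulo $mh$. Make a free run of $h$ steps from every node of the final stack whose level has that residue.
5. Return $\hat w$ and the list $\mathcal V$ consisting of $o$, the root, and the endpoints of the free runs.

The algorithm calls Step at most $(1+2\kappa)T$ times. Let $Z=\angle(\hat w,w^*)$. Let $G$ be the largest radius of a dirty node in $\mathcal V$, with $G=0$ if there is none.

**Lemma 2:** There is a constant $c_1$ such that, for $T$ large and every $\eta$,

$$\mathbf EZ\le c_1\big(L^{-(1-\kappa)T}+\mathbf EG\big).\tag{8}$$

The proof is given in Appendix B. The oracle can stall or mislead the search, but (8) says that it must then expose, on average, a failure of the model of comparable size.

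## IV. Converting Model Failure Into Gain

Let $q$ take values in $[\beta,1-\beta]$. A *window* consists of a set $B$, a finite partition of $B$ on whose cells $q$ is constant, and a scale $\rho$ with $0<\mu(B)\le K_1\rho$. Cells of zero mass are ignored. Write $\eta_A$ and $q_A$ for the averages on a cell $A$, and define

$$\Gamma=\frac1\rho\sum_A\mu(A)(\eta_A-q_A)^2 .$$

Let $\bar q$ equal $q$ outside $B$. On a cell $A$, let it equal $\eta_A$ clipped to $[\beta/2,1-\beta/2]$.

If $g$ has values in this interval, is constant on cells and equals $q$ outside $B$, then

$$\ell(\bar q)+2\|\bar q-g\|^2\le\ell(g).\tag{9}$$

Indeed, let $\mathrm{kl}$ denote the binary divergence. On a cell, the loss of $g$ exceeds that of $\bar q$ by $\mathrm{kl}(\bar q,g)+(\eta_A-\bar q)(\operatorname{logit}\bar q-\operatorname{logit}g)$ per unit mass. The second term is nonnegative, and Pinsker's inequality bounds the first.

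**Lemma 3:** Let $\beta,K_1,\Gamma_0,\epsilon$ be constants. Suppose at most $2T$ windows are given, with $\rho_1\ge\rho_2\ge\cdots$ and with numbers of cells bounded independently of $T$. For $T$ large there is a procedure Repair that makes at most a constant times $T$ queries. It returns a predictor $q'$ with values in $[\beta/2,1-\beta/2]$, obtained by changing the cell values of $q$ in at most one window, such that:

- **(a)** with probability at least $1-L^{-T}$, $\ \ell(q')+\|q'-q\|^2\le\ell(q)$;
- **(b)** if $\Gamma_i\ge\Gamma_0$, then with probability at least $1-\epsilon$ there is $j\le i$ with

$$\|q'-\bar q_j\|_1\le\epsilon\rho_j,\qquad \ell(q')+\|q'-q\|^2\le\ell(q)-\Gamma_0\rho_j/16 .$$

The proof is given in Appendix C. The cost per window does not depend on $d$, because $\Gamma$ can be estimated from pairs of labels in a common cell.

The complete learner runs Algorithm 1 and then calls Repair twice. The first call uses bands around $\hat w$ and reduces the expected regret to a small multiple of $Z$. The second uses $\mathcal V$, and ensures a total gain of a fixed multiple of $G$. By (8), this gain covers the remaining regret up to an exponentially small term.

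## V. Conclusion

Under log-loss, exponentially fast active learning of linear separators requires no assumption on the labels. To first order in the dimension, the exponent is the capacity of the assumed channel divided by the number of parameters, whether or not that channel generated the data.

The result is asymptotic in $N$ for each $d$. The proof needs $N$ to be at least exponential in $d$, and the learner is not computationally efficient. The exact exponent of (1) in a fixed dimension is not determined here.

## Appendix A: Proof of Lemma 1

Let $P\in(0,1)$ be the capacity-achieving probability of the input $+$, and put $P_0=\min\{P,1-P\}$. Both inputs have divergence $C$ from the optimal output distribution [22, Th. 4.5.1]. Hence there is a constant $\gamma\le P_0/2$ such that

$$\mathrm{kl}\big(p_\pm,\,Fp_++(1-F)p_-\big)\ge(1-\kappa/4)C\quad\text{when }|F-P|\le\gamma.\tag{10}$$

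Define the constants

$$r_0=\frac{P_0}{2a^2},\quad \theta=\frac{\gamma^2}{8a^3},\quad \Lambda=1+\frac{128a^3\log(1/b)}{\kappa C\theta},\quad L=(48a^4\Lambda^2)^{1/\kappa}.$$

For a node $v$ with center $w$ and radius $r$, put

$$t_1=r/L,\qquad t_2=t_1/(4a^2),\qquad s_0=t_2/(4a^2\Lambda^2).$$

Let $\mathcal N_v$ be an $s_0$-net of the cap of radius $r$ around $w$, with at most $(3r/s_0)^d=L^{(1+\kappa)d}$ points. Let $\mathcal P_v$ be generated by the sets $\{u^Tx>0\}$, $B(u,t_1)$ and $B(u,t_2)$ for $u\in\mathcal N_v$. Since $s_0/r$ is a constant, $K$ and $\zeta$ can be chosen as constants with

$$ae^{-K/a}r\le\frac{P_0\theta s_0}{16a^2},\qquad \zeta r\le\frac{\Delta s_0}{8a}.\tag{11}$$

### A. Balanced Queries

Let $s_0\le s'\le r$. Let $\lambda$ be a distribution on $\mathcal N_v$ that gives mass at most $\theta$ to every cap of radius $s'$ centered in its support. Define

$$F(x)=\lambda\{u:u^Tx>0\},\qquad S=\{x\in B_v:|F(x)-P|\le\gamma\}.$$

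The set $S$ is a union of cells. We claim that

$$\mu(S)\ge\theta s'/(8a^2).\tag{12}$$

Let $A=\{F\ge P\}$ and $t=\theta s'$. By (3), $\|F-1\{w^Tx>0\}\|_1\le ar$. So $A$ differs from a half-space by mass at most $ar/P_0\le1/(2a)$. Regularity then gives $\mu(A^t\setminus A)\ge t/(2a^2)$.

Put $H(x)=\lambda\{u:|u^Tx|\le t\}$. On $A^t\setminus A$ we have $F<P\le F+H$. Write $H^2$ as a probability over two independent draws from $\lambda$. Use (3) for pairs within angle $s'$, and (4) for the other pairs. This gives

$$\int H^2d\mu\le\theta at+at^2/s'=2a\theta t .$$

Thus $\mu(H>\gamma)\le t/(4a^2)$, and so $\mu(|F-P|\le\gamma)\ge t/(4a^2)$.

On this last set, $|F-1\{w^Tx>0\}|\ge P_0/2$. By (6) and (11), its part outside $B_v$ has mass at most $2ae^{-K/a}r/P_0\le t/(8a^2)$. This proves (12).

### B. Reducing a List

Let $\mathcal N\subseteq\mathcal N_v$ be nonempty, let $s\in\{s_0,\Lambda s_0\}$, and put $s'=(\Lambda-1)s$. Set

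$$n=\Big\lceil\frac{\log|\mathcal N|}{(1-\kappa)C}\Big\rceil+n_0,\qquad J=\frac{\log|\mathcal N|+n\log(1/b)}{\theta},$$

where $n_0$ is a constant. Start with $\lambda$ uniform on $\mathcal N$ and repeat the following.

- If a cap of radius $s'$ centered in the support has mass above $\theta$, add its center to the output list, delete the cap and renormalize.
- Otherwise, query $x\sim\mu(\cdot\,|S)$ and update $\lambda$ by Bayes' rule for the models $p_u$.

Stop after $n$ queries, when the output has more than $J$ entries, or when no candidates remain.

Suppose $v$ is clean and some $u_0\in\mathcal N$ is within angle $s$ of $w^*$. We show that, with probability at least $1-\delta/4$, the output contains a point within $\Lambda s$ of $w^*$. It suffices that $u_0$ be deleted.

While $u_0$ is present, a query changes $\log\lambda(u_0)$ by a function of the cell and the label, of absolute value at most $\log(1/b)$. If the labels followed $p_{u_0}$, then (10) would bound its conditional mean from below by $(1-\kappa/4)C$. By (3), (7), (11) and (12), the true conditional mean differs from that one by at most

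$$2\log(1/b)\,\frac{\zeta r+as}{\mu(S)}\le\frac{\kappa C}4 .$$

So the conditional mean is at least $(1-\kappa/2)C$.

A deletion that spares $u_0$ raises $\log\lambda(u_0)$ by at least $\theta$. Since $\lambda(u_0)\le1$, there are at most $J$ such deletions. Hence, if $u_0$ is never deleted, all $n$ queries are made, and their increments sum to at most $\log|\mathcal N|\le(1-\kappa)Cn$. By Azuma's inequality this has probability at most $\delta/4$, for a suitable constant $n_0$.

### C. Testing a Candidate

Let $u\in\mathcal N_v$, $t\in\{t_1,t_2\}$ and $S'=B(u,t)\cap B_v$. Query $x\sim\mu(\cdot\,|S')$ and form

$$X=\frac{\mu(S')}{t\Delta}\,\operatorname{sign}(u^Tx)\,(p_u(x)-y),\qquad |X|\le a/\Delta .$$

If $v$ is clean, (7) and (11) show that $\mathbf EX$ is within $1/(8a)$ of $\mu(D(u,w^*)\cap S')/t$. Therefore:

- if $\angle(u,w^*)\le t/(4a^2)$, then $\mathbf EX\le3/(8a)$ by (3);
- if $\angle(u,w^*)>t$, then $\mathbf EX\ge3/(4a)$ by (5), (6) and (11).

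Say that $u$ *passes at scale $t$* if a sample mean of $X$ is below $1/(2a)$. In either case above, a constant times $\log(2/\delta')$ samples give error probability at most $\delta'$.

### D. The Procedure Step

Reduce $\mathcal N_v$ with $s=s_0$, and reduce the resulting list with $s=\Lambda s_0$. Test every member of the second list at scale $t_2$, with total error probability $\delta/4$. Propose the first member that passes, or a fixed default child if there is none. Accept the proposal if it passes a fresh test at scale $t_1$ with error probability $\delta/4$.

Since $t_1$ is the radius of a child, (S2) follows. If $v$ is near and clean, then with probability at least $1-\delta/2$ the second list contains a point within $\Lambda^2s_0=t_2/(4a^2)$ of $w^*$. If no test errs, the proposal is then within $t_2=t_1/(4a^2)$ of $w^*$ and is accepted. This proves (S1).

The first reduction uses at most $(1+3\kappa)d\log L/C$ queries plus a constant. Its output has at most a constant times $d$ entries. The second list therefore has at most a constant times $\log(2d)$ entries, and the remaining work costs at most a constant times $\log^2(2d)$ queries. This is at most $\kappa d\log L/C$ plus a constant. ∎

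## Appendix B: Proof of Lemma 2

### A. The Root

If $o$ is dirty, then $G=1$ and $Z\le\pi G$. Suppose $o$ is clean. For $u\in\mathcal N_o$, the mean of $(y-p_u(x))^2$ is within $2\zeta$ of $\|p_u-p^*\|^2$, up to a term independent of $u$.

Take $\zeta\le\Delta^2r_0/(16a)$. For $T$ large, Hoeffding's inequality and a union bound make all empirical means accurate to $\Delta^2r_0/(8a)$ with probability at least $1-L^{-T}$. In that case $\|p_{w_0}-p^*\|^2\le\Delta^2r_0/a$, so the root is near by (3).

Condition on a near root. Whenever a near node $u$ is on the final stack,

$$Z\le3r_u,\tag{13}$$

because the radii decrease geometrically. If the root is dirty, this gives $Z\le3G$. It remains to treat a near and clean root.

For the analysis, continue the walk beyond step $T$. By (S1), the credit of a near clean node increases with probability at least $1-\delta$ at each of its steps. The gambler's ruin formula gives the following.

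**(P)** Given the past at any stopping time, a near clean node on the stack is ever popped with probability at most $2\delta$.

Let $\tau$ be the first step that pushes a dirty node.

### B. The Event $\tau>T$

Call a step *bad* if it pushes a far node or is a rejection at a near node. By (S1) and (S2), each step up to $\tau$ is bad with conditional probability at most $\delta$. Let $M$ count the bad steps up to $\min\{\tau,T\}$.

Suppose $\tau>T$. There are at most $M$ pops, since a popped node was either pushed by a bad step or popped by one. The number of rejections at a far node is at most one plus the number of its popped children. So there are at most $2M$ rejections at far nodes in total.

It follows that at least $T-3M$ steps push near nodes, and at least $T-4M$ of these nodes remain. By (13),

$$\mathbf E[Z;\tau>T]\le3L^{-T}\,\mathbf EL^{4M}\le3L^{-T}(1+\delta L^4)^T\le3L^{-(1-\kappa)T}.\tag{14}$$

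### C. Comparison With Free Runs

Consider the walk from the moment a clean node $v$ enters the stack. Stop it when $v$ is popped or a dirty node is pushed. In the latter case, let $g$ count the near clean strict descendants of $v$ on the stack. Define

$$V(v)=\mathbf E\big[(2\delta)^g;\ \text{a dirty node is pushed before }v\text{ is popped}\big].$$

We first show that the stopped walk makes at most $2$ steps at $v$ in expectation. Call a step at $v$ a *return* if it pushes a child that is popped before the walk stops. By (S2) and (P), a step is a return with conditional probability at most $3\delta$.

If $v$ is not the root, its credit is positive before each of its steps. So its number of steps is at most one plus twice the number of returns. Truncating and taking expectations bounds the mean by $1/(1-6\delta)\le2$. At the root, (S1) and (P) show that each step is the last with probability at least $1-3\delta$, which gives the same bound.

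Now decompose $V(v)$ according to the step at $v$ that leads to the dirty node. Let $v'$ be the proposal. A near clean $v'$ contributes a factor $2\delta$ through $g$. A far clean $v'$ is accepted with probability at most $\delta$. Therefore

$$V(v)\le2\,\mathbf E_{v'}\big[1\{v'\text{ dirty}\}+2\delta\,V(v')\,1\{v'\text{ clean}\}\big].$$

Let $f_h(v)$ be the probability that a free run of $h$ steps from $v$ ends at a dirty node. Since $V\le1$, iteration gives

$$V(v)\le2\sum_{h\ge1}(4\delta)^{h-1}f_h(v).\tag{15}$$

### D. The Event $\tau\le T$

Let $u_1,\dots,u_n$ be the near clean nodes on the stack at step $\tau$, starting with the root. By (13),

$$Z\le3\sum_{i=1}^n r_{u_i}\,1\{u_{i+1},\dots,u_n\text{ are all eventually popped}\}.$$

Applying (P) at the successive pop times bounds the conditional probability of the $i$th event by $(2\delta)^{n-i}$.

Next sum over the times at which nodes enter the stack, and use the Markov property at each such time. This yields

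$$\mathbf E[Z;\tau\le T]\le3\,\mathbf E\sum_u r_uV(u),$$

where the sum runs over all entries of near clean nodes up to step $T$. By (P), each of them remains on the final stack $\mathcal S$ with conditional probability at least $1/2$. Hence (15) gives

$$\mathbf E[Z;\tau\le T]\le12\sum_{h\ge1}(4\delta)^{h-1}W_h,\qquad W_h=\mathbf E\sum_{u\in\mathcal S}r_uf_h(u)\le1.\tag{16}$$

The endpoints of the free runs in Algorithm 1 have distinct levels. So the radii of the dirty endpoints sum to at most $2G$. For $h\le\kappa T$, a given $u\in\mathcal S$ starts a run of length $h$ with probability $2^{-h}/(mh)$, and its endpoint has radius $r_uL^{-h}$. Thus

$$2\,\mathbf EG\ge\sum_{h\le\kappa T}\frac{(2L)^{-h}}{mh}W_h\ge\frac1m\sum_{h\le\kappa T}(4L)^{-h}W_h .$$

Since $4\delta\le1/(4L)$, the terms of (16) with $h\le\kappa T$ total at most $96Lm\,\mathbf EG$. Since $4\delta\le L^{-1/\kappa}$, the other terms total at most a constant times $L^{-T}$. Together with (14), this proves (8). ∎

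## Appendix C: Proof of Lemma 3

### A. Choosing a Window

In a given window, draw $x\sim\mu(\cdot\,|B)$. Then draw $x'$ from $\mu$ conditioned on the cell $A$ of $x$. Their labels give the statistic

$$\frac{\mu(B)}\rho\,(y-q_A)(y'-q_A),$$

which has mean $\Gamma$ and absolute value at most $K_1$.

Repeat the last window until the number of windows is a power of two. Put

$$e_t=\frac{\Gamma_0}{8t^2},\qquad g_t=\Gamma_0-2\sum_{s=1}^te_s\ge\frac{\Gamma_0}2 .$$

In round $t=1,2,\dots$, pair the surviving windows in order. Estimate $\Gamma$ for the earlier member of each pair to accuracy $e_t$, with failure probability $\epsilon2^{-t-2}$. Keep that member if its estimate is at least $g_{t-1}-e_t$, and otherwise keep its partner.

Round $t$ has at most $4T2^{-t}$ pairs, each costing a constant times $t^5$ queries. The total is at most a constant times $T$.

Suppose $\Gamma_i\ge\Gamma_0$, and follow the block that contains $i$. We claim that if the one estimate made for this block in each round is accurate, then its survivor after round $t$ has index at most $i$ and $\Gamma\ge g_t$. Indeed, if the previous survivor is the earlier member of its pair, it is kept. If it is the later member, it can be replaced only by an earlier window with $\Gamma\ge g_{t-1}-2e_t=g_t$.

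So, with probability at least $1-\epsilon/4$, the winner $j$ satisfies $j\le i$ and $\Gamma_j\ge\Gamma_0/2$.

### B. Fitting and Validation

Label $T$ draws from $\mu(\cdot\,|B_j)$. Estimate $\eta_A$ by

$$\frac{\mu(B_j)}{T\mu(A)}\sum_ty_t1\{x_t\in A\},$$

and clip as in the definition of $\bar q_j$. Call the resulting predictor $\hat q$. If the window has $n_c$ cells, the Cauchy–Schwarz inequality gives

$$\mathbf E\|\hat q-\bar q_j\|_1\le K_1\rho_j\sqrt{n_c/T}.\tag{17}$$

Define $U(g)=[\ell(q)-\ell(g)-\|g-q\|^2]/\rho_j$. The norm term is known. The normalized loss difference for $\hat q$ is the mean, under sampling from $B_j$, of a variable bounded by $K_1\log(2/\beta)$. So a constant times $T$ fresh queries estimate $U(\hat q)$ to accuracy $\Gamma_0/32$, with probability at least $1-L^{-T}$.

Return $\hat q$ if the estimate is at least $\Gamma_0/32$, and return $q$ otherwise. This proves (a).

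On each cell, $|\bar q_j-q|\ge|\eta_A-q_A|/2$. By (9), when the choice of window succeeds,

$$U(\bar q_j)\ge\|\bar q_j-q\|^2/\rho_j\ge\Gamma_j/4\ge\Gamma_0/8 .$$

The functional $\rho_jU$ is Lipschitz in $\|\cdot\|_1$ with a constant coefficient. By (17), for $T$ large, both $U(\hat q)\ge\Gamma_0/16$ and $\|\hat q-\bar q_j\|_1\le\epsilon\rho_j$ hold with probability at least $1-\epsilon/4$. An accurate validation then returns $\hat q$. This proves (b). ∎

## Appendix D: Proof of Theorem 1

Run Algorithm 1 and condition on its output. Define

$$\Omega(q)=\mathrm{Reg}(q)+\tfrac12\|q-p^*\|^2 .$$

On predictors with values in $[b/4,1-b/4]$, this functional is bounded and Lipschitz in $\|\cdot\|_1$. Let $\epsilon$ be a small constant, chosen last. The constants $c_2,\dots,c_6$, $\Gamma'$ and $\Gamma''$ below do not depend on it.

### A. The First Repair

Take $q=p_{\hat w}$ and $\beta=b$. For $k=0,\dots,T$, define a window by

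$$\rho_k=\pi L^{-k},\qquad B_k=B\big(\hat w,\ a\log(1/\epsilon)\,\rho_k\big).$$

Its partition is generated by the half-spaces of $\hat w$ and of an $\epsilon\rho_k$-net, with at most $(3/\epsilon)^d$ points, of the cap of radius $\rho_k$ around $\hat w$.

Suppose $Z\le\rho_k$, and let $u$ be the net point closest to $w^*$. Let $g$ equal $p_u$ on $B_k$ and $p_{\hat w}$ elsewhere. By (3) and (6), $\mu(g\ne p^*)\le2a\epsilon\rho_k$. Hence (9) gives

$$\Omega(\bar q_k)\le\ell(g)-\ell(p^*)+\|g-p^*\|^2\le c_2\epsilon\rho_k.\tag{18}$$

Next, $\ell(p^*)\le\ell(p_{\hat w})$ by the choice of $w^*$. Bounding the divergence by the chi-square divergence gives

$$\ell(p_{\hat w})-\ell(\bar q_k)\le\frac{\Gamma_k\rho_k}{b(1-b)}.$$

Also $\|\bar q_k-p_{\hat w}\|^2\le\Gamma_k\rho_k$. These three facts and (18) imply

$$\frac{\Delta^2Z}a\le\|p_{\hat w}-p^*\|^2\le\Big(2+\frac4{b(1-b)}\Big)\Gamma_k\rho_k+4c_2\epsilon\rho_k .$$

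So there is a constant $\Gamma'$ such that, for small $\epsilon$,

$$\rho_k/L<Z\le\rho_k\quad\Longrightarrow\quad\Gamma_k\ge\Gamma'.\tag{19}$$

Apply Lemma 3 with $\Gamma_0=\Gamma'$, and call its output $q_1$. By (3),

$$\Omega(q_1)\le\big[\ell(q_1)+\|q_1-p_{\hat w}\|^2-\ell(p_{\hat w})\big]+c_3Z.\tag{20}$$

By part (a), $\Omega(q_1)\le c_3Z$ except with probability $L^{-T}$. This suffices when $Z\le\rho_T$.

When $Z>\rho_T$, (19) allows part (b) to be used. With probability at least $1-\epsilon$, there is $j$ with $\rho_j\ge Z$ for which (18) and (20) give

$$\Omega(q_1)\le\min\{c_4\epsilon\rho_j,\ c_3Z-\Gamma'\rho_j/16\}\le16c_3c_4\epsilon Z/\Gamma' .$$

In all cases, the conditional expectation satisfies

$$\mathbf E\,\Omega(q_1)\le c_5(\epsilon Z+L^{-T}).\tag{21}$$

### B. The Second Repair

Now condition also on $q_1$, and take $q=q_1$ and $\beta=b/2$. The windows are the nodes of $\mathcal V$, sorted by decreasing radius, with $B=B_v$ and $\rho=r_v$. Refine each $\mathcal P_v$ by the level sets of $q_1$, whose number is bounded independently of $T$.

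Apply Lemma 3 with $\Gamma_0=\Gamma''=\zeta^2/(4aK)$ and with $1/2$ in place of $\epsilon$. Its output $q_2$ is the final predictor.

Suppose $G>0$, and let $v\in\mathcal V$ be dirty with $r_v=G$. Since (7) fails,

$$\int_{B_v}|q_1-p^*|\,d\mu\ge\frac{\zeta G}2\qquad\text{or}\qquad\sum_{A\in\mathcal P_v}\Big|\int_A(\eta-q_1)\,d\mu\Big|\ge\frac{\zeta G}2 .$$

Refinement does not decrease the last sum, and $\mu(B_v)\le aKG$. By the Cauchy–Schwarz inequality, either $\|q_1-p^*\|^2\ge\Gamma''G$ or $\Gamma_v\ge\Gamma''$.

In the first case, $\mathrm{Reg}(q_1)\le\Omega(q_1)-\Gamma''G/2$. In the second, part (b) reduces the loss by at least $\Gamma''G/16$ with probability at least $1/2$. By part (a), the loss increases with probability at most $L^{-T}$. Hence, also when $G=0$,

$$\mathbf E\,\mathrm{Reg}(q_2)\le\Omega(q_1)-\Gamma''G/32+c_6L^{-T}.\tag{22}$$

### C. The Achievable Exponent

Remove the conditioning and combine (8), (21) and (22):

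$$\mathbf E\,\mathrm{Reg}(q_2)\le\Big(c_1c_5\epsilon-\frac{\Gamma''}{32}\Big)\mathbf EG+(c_1c_5+c_5+c_6)L^{-(1-\kappa)T}.$$

Choose $\epsilon$ so that the first coefficient is at most zero. The resulting bound is uniform in $\eta$.

By Lemmas 1 and 3, the number of queries is at most

$$\frac{T\log L}{C}\big[(1+2\kappa)(1+4\kappa)d+c_7\big]$$

for a constant $c_7$. Take the largest $T$ for which this is at most $N$. Carrying out the construction with $\kappa/8$ in place of $\kappa$ gives the first inequality in (2).

### D. The Converse

Fix $\sigma>0$ and put $s=e^{-N(C+\sigma)/d}$. The unit sphere has an $s$-separated subset whose size has logarithm at least $N(C+\sigma)-O_d(1)$. Draw $w$ uniformly from this subset and let $\eta=p_w$.

Each label is an output of the binary channel. So the data and the learner's randomness carry at most $NC$ nats about $w$. By Fano's inequality, the member of the subset whose model is closest to $q$ differs from $w$ with probability bounded away from zero.

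On that event, Pinsker's inequality and (3) give

$$\mathrm{Reg}(q)\ge2\|q-p_w\|^2\ge\Delta^2s/(2a).$$

The regret is always nonnegative for these oracles. Thus the upper limit in (2) is at most $(C+\sigma)/d$, and $\sigma$ is arbitrary. ∎

## Appendix E: Proof of Theorem 2

Let $w(\phi)$ be the unit vector at angle $\phi$ in a fixed plane. Put $\phi_k=\xi^k$, where $\xi\in(0,1/2)$ is chosen below. For $k=1,\dots,n=\lceil\sqrt N\rceil$, let $D_k$ be the interior of $D(w(\phi_{k+1}),w(\phi_k))$. These sets are disjoint.

Let $\eta_0=p_{w(0)}$. Let $\eta_k$ equal $p_{w(\phi_k)}$ on $D_k$ and $\eta_0$ elsewhere. Then $\eta_k$ differs from $p_{w(\phi_k)}$ on a set of mass at most $a\xi\phi_k$. By Pinsker's inequality, the regrets of any $q$ under $\eta_0$ and $\eta_k$ satisfy

$$\mathrm{Reg}_0(q)\ge2\|q-\eta_0\|^2,\qquad \mathrm{Reg}_k(q)\ge2\|q-\eta_k\|^2-a\xi\phi_k\log(1/b).$$

Also $\|\eta_0-\eta_k\|^2\ge\Delta^2\phi_k/(2a)$. Taking $\xi=\Delta^2/(4a^2\log(1/b))$ gives

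$$\mathrm{Reg}_0(q)+\mathrm{Reg}_k(q)\ge\Delta^2\phi_k/(4a).\tag{23}$$

Under $\eta_0$, some $D_k$ receives at most $\sqrt N$ queries in expectation. For this $k$, the divergence between the laws $\mathbf P_0$ and $\mathbf P_k$ of the interaction is at most $\sqrt N\log(1/b)$.

Let $E=\{\mathrm{Reg}_0(q)\ge\Delta^2\phi_k/(8a)\}$. The Bretagnolle–Huber inequality [23, Ch. 2] gives

$$\mathbf P_0(E)+\mathbf P_k(E^c)\ge\tfrac12b^{\sqrt N}.$$

By (23), $\mathrm{Reg}_k(q)\ge\Delta^2\phi_k/(8a)$ on $E^c$. So under one of the two oracles, the expected positive part of the regret is at least $\Delta^2\xi^nb^{\sqrt N}/(32a)$. ∎
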